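\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{On control systems and Anosov Reeb flows:\\ a Gauss-Bonnet inequality and an entropy bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\dL}{\,d\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\SL}{\widetilde{SL}_2(\R)}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\maketitle

\begin{abstract}
We extend the Gauss-Bonnet inequality for Zermelo's problems to all control systems on a closed oriented surface whose velocity curves are strongly convex and surround the origin, that is, to all Finsler metrics, reversible or not. The supremum of the total curvature over normalized time changes is at least $4\pi^2\chi$. In the absence of conjugate points this is the sharp bound $h^2V\le4\pi^2|\chi|$ between the Liouville entropy $h$ and the Liouville volume $V$. We determine the Anosov systems for which equality holds. We then prove that $h^2V$ is bounded on the set of Anosov Reeb flows of any given closed three-manifold. Finally, we show that the hyperbolic geodesic flow ceases to maximize $h^2V$, even locally, when it is lifted to a proper fiberwise cover.
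\end{abstract}

\section{Introduction}

The curvature $\kappa$ of a time-optimal control problem on a closed surface $M$ is a function on a three-manifold $\HH\subset T^*M$. Its integral against the Liouville volume $d\mathcal L$ is not a topological invariant, and the Gauss-Bonnet formulas of Finsler geometry contain additional terms \cite{BaoChern}. For Zermelo's navigation problems Serres \cite{Serres} found a substitute: after a suitable change of time, the total curvature is at least $4\pi^2\chi(M)$. His proof uses the Gauss-Bonnet formula of the underlying Riemannian metric, and he observes that for this reason it does not go beyond navigation on Landsberg surfaces.

The first goal of this paper is to remove that restriction. We consider arbitrary control systems whose curves of admissible velocities are strongly convex and surround the origin. In Section \ref{S2} we introduce the supremum $\KK^*$ of the total curvature over the time changes that preserve the total volume $V$. Theorem \ref{GB} states that $\KK^*\ge4\pi^2\chi(M)$.

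The supremum is infinite when there are conjugate points. Otherwise it equals $-h^2V$, where $h$ is the entropy of the Liouville measure. The real content of the theorem is therefore the inequality
\begin{equation}\label{main}
h^2V\le4\pi^2|\chi(M)|
\end{equation}
for systems without conjugate points. It implies that a closed oriented Finsler surface of flag curvature at most $-1$ has Holmes-Thompson area at most $2\pi|\chi(M)|$ (Corollary \ref{area}). Among Anosov systems, equality in (\ref{main}) singles out, up to conjugacy, the co-Zermelo problems with constant curvature and closed drift (Theorem \ref{equality}).

For Riemannian metrics (\ref{main}) is Katok's inequality for the Liouville entropy \cite{Katok}; see also \cite{Manning,FM}. The known proofs use uniformization or the Gauss-Bonnet formula. Foulon \cite{Foulon92} extended the Riccati estimates of the entropy to Finsler metrics, but these involve curvature integrals and not the topology. The Finsler bounds of \cite{AASS} are lower bounds for the topological entropy, obtained by comparison with a Riemannian metric.

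Our proof counts crossings of extremals. Entropy and curve counts have been bounded by self-intersection numbers in \cite{Torkaman,AS}. For an irreversible system, however, the number of all crossings measures the volume of the symmetrized system, which is too large. In Section \ref{S3} we prove an exact formula for $V$ itself, as a count of certain oriented crossings plus a sum of squares. It is in the spirit of Arnold's interpretation of helicity \cite{Arnold} and of the templates of Birman and Williams \cite{BW}.

Our second goal is to do without the surface. The quantity $h^2V$ makes sense for every contact form on a closed three-manifold $Y$. Theorem \ref{Markov} states that an Anosov Reeb flow satisfies
\[
h^2V\le2\pi^2N,
\]
where $-N$ is the Euler characteristic of the graph of any Markov family. It follows that $h^2V$ is bounded by a constant depending only on $Y$ (Corollary \ref{bounded}). No such bound holds for the topological entropy, even among negatively curved surfaces \cite{EK}.

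Our last goal is to decide whether algebraic flows always maximize $h^2V$, as (\ref{main}) suggests. They do not. On every proper fiberwise cover of the unit tangent bundle of a hyperbolic surface, the lifted geodesic flow can be perturbed so that $h^2V$ increases. This is Theorem \ref{covers}.

\section{Curvature and entropy of control systems}\label{S2}

Manifolds are connected, and data are of class $C^\infty$ unless otherwise stated. The surface $M$ is closed and oriented.

\subsection{Definitions}

A \emph{control system} on $M$ is a smooth family of simple closed curves in the planes $T_qM$ which have nowhere vanishing curvature and surround the origin. The dual curves $\HH_q\subset T_q^*M$ have the same properties. Their union $\HH$ is the unit level of the maximized Hamiltonian. The Liouville form restricts to a contact form $\alpha$ on $\HH$, whose Reeb field $X$ is the Hamiltonian field. We call the orbits of $X$, and also their projections to $M$, \emph{extremals}.

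For any contact form on a closed three-manifold we put $d\mathcal L=|\alpha\wedge d\alpha|$ and $V=\int d\mathcal L$. We denote by $h$ the entropy of the Reeb flow with respect to $d\mathcal L/V$. By Pesin's formula \cite{Pesin}, $hV$ is the integral of the top Lyapunov exponent. The number $h^2V$ does not change when $\alpha$ is multiplied by a constant. For a control system, $V/2\pi$ is the Holmes-Thompson area.

The curvature is defined by $[X,[\vv,X]]=\kappa\vv$, where $\vv$ is the canonical vertical field \cite{Serres}. It coincides with the flag curvature. In the frame $\vv,[\vv,X]$ of $\ker\alpha$, the linearized flow along the orbit of $\lambda\in\HH$ is the Jacobi equation
\begin{equation}\label{Jacobi}
\ddot x+\kappa(e^{tX}\lambda)\,x=0,
\end{equation}
and a vector is vertical exactly when $x=0$. The system has \emph{no conjugate points} if no nontrivial solution vanishes twice. Let $J_\lambda$ be the solution with $J_\lambda(0)=0$ and $\dot J_\lambda(0)=1$.

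\begin{lemma}\label{growth}
If there are no conjugate points, then $T^{-1}\int_0^TJ_\lambda\,dt\to\infty$ as $T\to\infty$, for every $\lambda$. In particular a stable direction is never vertical, and for almost every $\lambda$ the exponent of $J_\lambda$ is the top Lyapunov exponent.
\end{lemma}

\begin{proof}
Let $x$ be a solution which vanishes at $-1$ and is positive afterwards. On $(0,\infty)$ the positive function $x/J_\lambda$ has derivative $-x(0)J_\lambda^{-2}$. Hence $\int_1^\infty J_\lambda^{-2}dt<\infty$. Now apply Jensen's inequality on $[T/2,T]$.
\end{proof}

The same statements hold in negative time.

\subsection{Reparametrization}

Let $\varphi=\psi^2$, where $\psi$ is a positive function on $\HH$. The field $\varphi X$ preserves $d\mathcal L/\varphi$, and its reparametrized curvature is $\hat\kappa=\psi^4\kappa+\psi^3X^2\psi$ \cite[\S2.2]{Serres}.

\begin{definition}
The function $\varphi$ is \emph{normalized} if $\int_\HH d\mathcal L/\varphi=V$. We put
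\[
\KK(\varphi)=\int_\HH\hat\kappa\,\frac{d\mathcal L}{\varphi}=\int_\HH\big(\kappa\psi^2-(X\psi)^2\big)\dL,
\qquad \KK^*=\sup_{\varphi\ {\rm normalized}}\KK(\varphi).
\]
\end{definition}

For example, the co-Zermelo problem of a Riemannian metric and a one-form $\Upsilon$ with $|\Upsilon|<1$ is obtained by translating the unit cocircles by $\Upsilon$. The time change which turns its flow into a magnetic flow is normalized, and \cite[Lemma 4.1]{Serres} says that $\KK(\varphi)\ge4\pi^2\chi(M)$ for this $\varphi$.

The next proposition is close in spirit to Hozoori's description of the optimal Dirichlet energy of an Anosov contact form by its entropy \cite{Hozoori}.

\begin{proposition}\label{sup}
If the system has conjugate points, then $\KK^*=+\infty$. Otherwise $\KK^*=-h^2V$.
\end{proposition}

\begin{proof}
Suppose there are conjugate points. Then there is a compactly supported function $x(t)$ such that $\int(\kappa(e^{tX}\lambda)x^2-\dot x^2)\,dt>0$ for all $\lambda$ in a small ball. Take a bump function $\rho\ge0$ supported in that ball and put
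\[
\psi^2(\lambda)=\delta+\int x(t)^2\rho(e^{-tX}\lambda)\,dt .
\]
The Cauchy-Schwarz inequality gives $(X\psi)^2\le\int\dot x^2\rho(e^{-tX}\lambda)\,dt$. Hence $\KK(\psi^2)$ stays above a positive constant as $\delta\to0$. Since $\psi^2=\delta$ on a fixed open set, $c=V^{-1}\int\psi^{-2}\dL$ tends to infinity. The function $c\psi^2$ is normalized, and $\KK(c\psi^2)\to+\infty$.

Suppose now that there are no conjugate points. Then $\int(\dot x^2-\kappa x^2)\,dt\ge0$ along every orbit, for all $x\in H^1(\R)$. Replace $\kappa$ by $\kappa-\varepsilon$ in (\ref{Jacobi}), with $\varepsilon>0$. If $x$ is a bounded solution of the new equation and $\zeta=e^{-\delta|t|}$ with $0<\delta<\sqrt\varepsilon$, then
\[
0\le\int\big((\zeta x)'^2-\kappa\zeta^2x^2\big)dt=(\delta^2-\varepsilon)\int\zeta^2x^2dt ,
\]
so $x=0$. The same computation applies to a solution bounded on a half-line and vanishing at its endpoint.

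A linear cocycle without nontrivial bounded solutions over a compact chain recurrent flow is uniformly hyperbolic \cite{SS}. So the new equation is hyperbolic, and its unstable and stable solutions never vanish. Their logarithmic derivatives are continuous functions $u^+>u^-$ on $\HH$ which satisfy $Xu+u^2+\kappa-\varepsilon=0$. Put
\[
E_\varepsilon=\int u^+\dL=-\int u^-\dL .
\]
This is the integrated top exponent of the new equation. Sturm comparison and Lemma \ref{growth} give $E_\varepsilon\ge hV$. The integrated top exponent is upper semicontinuous, so $E_\varepsilon\to hV$ as $\varepsilon\to0$.

For normalized $\varphi$, integration by parts and the Cauchy-Schwarz inequality give
\[
\KK(\varphi)-\varepsilon\int\varphi\dL=-\int(u^+\psi-X\psi)^2\dL\le-\frac{E_\varepsilon^2}{V}.
\]
Thus $\KK^*\le-h^2V$. Equality holds in this display when $\psi$ is proportional to $(u^+-u^-)^{-1/2}$, because then $X\psi/\psi=(u^++u^-)/2$. This $\psi$ can be approximated by smooth functions, uniformly together with its derivative along $X$. Hence $\KK^*\ge-E_\varepsilon^2/V$ for every $\varepsilon$.
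\end{proof}

\section{Crossings of extremals}\label{S3}

Throughout this section $\chi(M)<0$ and the system has no conjugate points.

\subsection{Endpoints}

Choose an auxiliary hyperbolic metric, and let $\tilde M$ be the universal cover of $M$. By the Cartan-Hadamard theorem \cite[Chapter 9]{BCS}, the extremals issuing from $q\in\tilde M$ give a diffeomorphism
\begin{equation}\label{exp}
\HH_q\times(0,\infty)\to\tilde M\setminus\{q\},
\end{equation}
and all extremals in $\tilde M$ are time-minimizing. The Jacobian of (\ref{exp}) at $(\lambda,t)$ is comparable to $J_\lambda(t)$. By the Morse lemma each extremal stays at bounded distance from a hyperbolic geodesic, so it has two distinct endpoints at infinity.

\begin{lemma}\label{ends}
(a) Two distinct extremals through a point of $\tilde M$ have distinct forward endpoints and distinct backward endpoints.

(b) For almost every $\lambda$ with positive Lyapunov exponent, no other extremal has the same two endpoints as the extremal of $\lambda$.
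\end{lemma}

\begin{proof}
(a) Two rays from $q$ with the same endpoint bound a sector contained in a bounded neighborhood of a hyperbolic ray. The part of the sector reached before time $T$ has area $O(T)$. Thus $\int_I\int_0^TJ_\lambda\,dt\,d\lambda=O(T)$ for an arc $I\subset\HH_q$. This contradicts Lemma \ref{growth} and Fatou's lemma. The backward case is the same.

(b) At almost every such $\lambda$ there are local weak stable and weak unstable manifolds \cite{Pesin}. They are $C^1$ surfaces which meet transversally at $\lambda$. By Lemma \ref{growth} both are graphs over a neighborhood of the base point $q$ of $\lambda$.

Suppose that a second extremal has the same endpoints. By (a) the two extremals are disjoint and bound a strip. Let $z$ be a point of the strip near $q$. The weak stable graph provides an extremal through $z$ with the same forward endpoint. By (a) it cannot leave the strip, so it also has the same backward endpoint. By (a) again it belongs to the weak unstable graph. The two graphs therefore agree over a half-neighborhood of $q$, which contradicts transversality.
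\end{proof}

\subsection{Coding by a triangulation}

Triangulate $M$ with a single vertex $o$ and smooth edges. There are $2(1-\chi(M))$ triangles. Almost every extremal avoids $o$ and is transverse to the edges, and we consider only these.

Let $\hat M$ be the universal cover of $M\setminus\{o\}$. We identify it, as an oriented topological surface, with the disc tiled by the Farey triangles. The dual graph of the tiling is a trivalent tree. The form $|d\alpha|$ induces a measure $m$ on the set of extremals in $\hat M$, invariant under deck transformations.

In oriented coordinates, parametrize $\HH_q$ counterclockwise by $p(\theta)$, and write $\dot p=\partial p/\partial\theta$. The signed density of the extremals crossing an arc with tangent vector $w$ is $\dot p(w)\,d\theta$. Hence the number of crossings with an edge is $m$-integrable. Since $\oint\dot p\,d\theta=0$,
\begin{equation}\label{flux}
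\text{the signed number of crossings with an arc has $m$-integral zero.}
\end{equation}

The triangles around a vertex of the tiling project to a bounded subset of $\tilde M$. An extremal $g$ in $\hat M$ therefore leaves their union for good, in both directions of time. It follows that $g$ converges to points $g^-,g^+$ of the boundary circle of $\hat M$ which are not vertices. The triangles along a ray of the tree leading to $g^\pm$ are eventually all visited by $g$. So $g^\pm$ determines the corresponding endpoint of the projection of $g$ to $\tilde M$. In particular $g^-\ne g^+$.

By (\ref{exp}) and Lemma \ref{ends}(a), the rays from a point $z\in\hat M$ are disjoint and have distinct endpoints. Consequently
\begin{equation}\label{cyclic}
\text{the map $\lambda\mapsto g^+$ preserves the cyclic order of $\HH_z$.}
\end{equation}
Also, the extremals with a given $g^+$ form an $m$-null set.

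Choose a lift $T$ of each triangle of $M$ and number its sides $1,2,3$ counterclockwise, modulo $3$. An extremal has \emph{type} $i\to j$, where $i\ne j$, if $g^-$ lies beyond side $i$ and $g^+$ lies beyond side $j$. Let $\Sigma_{T,j}$ consist of the extremals of type $j-1\to j$, called of the \emph{first kind}, and those of type $j+1\to j$, called of the \emph{second kind}. Order $\Sigma_{T,j}$ by the counterclockwise position of $g^+$ in the arc beyond side $j$.

\begin{definition}
An \emph{inversion} is a pair $(g,g')$ in $\Sigma_{T,j}$ such that $g$ is of the first kind, $g'$ is of the second kind, and $g'$ precedes $g$. We denote by $Q_{T,j}$ the $m\times m$ measure of the set of inversions.
\end{definition}

\begin{lemma}\label{coding}
Let $P$ be the conditional probability, in $\Sigma_{T,j}$, of being of the first kind given $g^+$. Then
\[
hV=\sum_{T,j}\int_{\Sigma_{T,j}}\big(-P\log P-(1-P)\log(1-P)\big)\,dm .
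\]
\end{lemma}

\begin{proof}
For each edge separating $g^-$ from $g^+$, mark the last time that $g$ crosses it. The marked covectors form a cross-section in $\HH$, which is identified with the disjoint union of the sets $\Sigma_{T,j}$. The return map passes to the next separating edge. By Abramov's formula its entropy, multiplied by the mass of the section, is $hV$.

Code a point of the section by the sequence $(e_n)$ of cooriented edges of $M$ met at the successive returns. The code determines $g^\pm$. On the set of positive exponent it therefore determines the projection of $g$ to $\tilde M$, by Lemma \ref{ends}(b). It then determines $g$ itself. Indeed, a nontrivial deck transformation over $\tilde M$ fixing $g^+$ would translate a ray of the tree leading to $g^+$, and the triangles of that ray would have bounded projection to $\tilde M$.

The set of zero exponent carries no entropy, so the coding loses none. The entropy of the coded process is the conditional entropy of $e_{-1}$ given $e_0,e_1,\dots$, which gives the stated formula.
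\end{proof}

\subsection{A formula for the Liouville volume}

\begin{proposition}\label{volume}
Let $\tau_T$ be the measure of the extremals of type $2\to1$ in $T$, minus the measure of those of type $1\to2$. Then
\[
V=\sum_{T,j}Q_{T,j}+\frac12\sum_T\tau_T^2 .
\]
\end{proposition}

\begin{proof}
For a vertex $x$, put $\ord_x(g,g')=1$ if $g^+$ comes before $g'^+$ counterclockwise from $x$, and $\ord_x(g,g')=-1$ otherwise. For a triangle $T$ we take as $x$ the vertex between sides $3$ and $1$. Let $I_T(g,g')$ be the algebraic number of intersections of $g$ and $g'$ in $T$.

\emph{Step 1: a Crofton formula.} In oriented coordinates $d\mathcal L=\det(p,\dot p)\,d\theta\,dq$. The velocity of the extremal with covector $p$ is a positive multiple of $(\dot p_2,-\dot p_1)$. Consider the four-manifold of pairs of covectors with the same base point. The product of the two copies of $d\alpha$ has density $|\det(\dot p(\theta),\dot p(\theta'))|\,d\theta\,d\theta'\,dq$ on it. By the area formula this is the density of crossings for $m\times m$. The sign of the determinant is the sign of the crossing.

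For any choice of the origin of $\theta$,
\[
\iint_{\theta<\theta'}\det(\dot p(\theta),\dot p(\theta'))\,d\theta\,d\theta'=\oint\det(p,\dot p)\,d\theta .
\]
By (\ref{cyclic}) we can choose the origin at each point so that $\theta<\theta'$ means $\ord_x=1$. Therefore
\begin{equation}\label{Crofton}
V=\frac12\sum_T\iint I_T\,\ord_x\,dm\,dm .
\end{equation}

\emph{Step 2: reduction to the types.} Order $\partial T$ counterclockwise from $x$. For $z\in g\cap\partial T$ put $\sigma(z)=1$ at an exit and $\sigma(z)=-1$ at an entrance. The intersection number of two arcs in a disc is determined by their endpoints, which gives
\[
I_T(g,g')=\frac12\sum_{z\in g\cap\partial T}\ \sum_{z'\in g'\cap\partial T}\sigma(z)\sigma(z')\sgn(z'-z).
\]
Let $K_{T,e}$ be the part of this expression in which $z$ and $z'$ lie on the same side $e$. It changes sign when $T$ is replaced by the other triangle adjacent to $e$. By (\ref{flux}) its integral in either variable is zero.

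If $y$ is another vertex, then $\ord_x-\ord_y$ has the form $f(g)-f(g')$ with $f$ bounded. So $\iint K_{T,e}\ord_x$ does not depend on $x$. The terms $K_{T,e}$ therefore cancel in pairs in (\ref{Crofton}).

Let $n_i(g)$ be the sum of the signs $\sigma$ on side $i$. Since $n_1+n_2+n_3=0$, the remaining part of $I_T$ is
\[
\frac12\sum_{i<j}\big(n_i(g)n_j(g')-n_j(g)n_i(g')\big)=\frac12\det\big(n(g),n(g')\big),\qquad n=(n_1,n_2).
\]
Thus
\begin{equation}\label{types}
V=\frac14\sum_T\iint\det\big(n(g),n(g')\big)\ord_x(g,g')\,dm\,dm .
\end{equation}

\emph{Step 3: one triangle.} The vector $n(g)$ vanishes unless $g$ has one of the six types
\[
\begin{array}{c|cccccc}
\text{type}&3\to1&2\to1&1\to2&3\to2&2\to3&1\to3\\ \hline
n&(1,0)&(1,-1)&(-1,1)&(0,1)&(0,-1)&(-1,0).
\end{array}
\]
Let $w_1,\dots,w_6$ be these vectors multiplied by the measures of their types. Two extremals of different types are ordered by $\ord_x$ as in the table, unless they form an inversion. An inversion changes the integrand of (\ref{types}) from $-1$ to $1$, for both orderings of the pair. The contribution of $T$ is therefore
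\[
\sum_jQ_{T,j}+\frac12\sum_{k<l}\det(w_k,w_l).
\]
By (\ref{flux}) we have $\sum w_k=0$, so the last term is the signed area of a closed hexagon. The pairs of consecutive sides $(w_2,w_3)$, $(w_4,w_5)$ and $(w_6,w_1)$ are collinear. The hexagon thus has the same signed area as the triangle with sides $\tau_T(1,-1)$, $\tau_T(0,1)$, $\tau_T(-1,0)$. This area is $\tau_T^2/2$.
\end{proof}

\begin{remark}
By Step 1, the density of all unordered crossings is the area of the difference body of the convex hull of $\HH_q$. By the Brunn-Minkowski inequality their total measure exceeds $2V$, unless every $\HH_q$ has a center of symmetry. This is why orientations have to be retained.
\end{remark}

\section{A Gauss-Bonnet inequality for control systems}

\subsection{The inequality}

We bound the entropy by the inversions. The comparison probability used below is the Fermi-Dirac distribution, familiar from the statistics of partitions \cite{Vershik}.

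\begin{lemma}\label{Fermi}
For every $t>0$, the term of index $(T,j)$ in Lemma \ref{coding} is at most $tQ_{T,j}+\pi^2/(6t)$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the sets of extremals of the first and second kind, and let $a$ and $b$ be their measures. Let $r(g)$ be the measure of the set of elements of $\Sigma_{T,j}$ preceding $g$. Then $r$ is a function of $g^+$, it sends $m$ to Lebesgue measure on $[0,a+b]$, and
\[
\int_Ar\,dm=\frac{a^2}2+Q_{T,j}.
\]
Compare $P$ with the probability $(1+e^{t(r-a)})^{-1}$. By Gibbs' inequality the term in question is at most
\begin{align*}
&\int_A\log\big(1+e^{t(r-a)}\big)dm+\int_B\log\big(1+e^{-t(r-a)}\big)dm\\
&\qquad=t\int_A(r-a)\,dm+\int_{-a}^b\log(1+e^{-tx})\,dx
=tQ_{T,j}+\int_{-a}^b\log(1+e^{-t|x|})\,dx .
\end{align*}
Over the whole real line, the last integral equals $\pi^2/(6t)$.
\end{proof}

\begin{theorem}\label{GB}
Every control system on a closed oriented surface $M$ satisfies
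\[
\frac{\KK^*}{4\pi^2}\ge\chi(M).
\]
Equivalently, if the system has no conjugate points, then $\chi(M)\le0$ and $h^2V\le4\pi^2|\chi(M)|$.
\end{theorem}

\begin{proof}
By Proposition \ref{sup} we may assume that there are no conjugate points. Then (\ref{exp}) is a diffeomorphism, so $M$ is not a sphere.

If $M$ is a torus, then (\ref{exp}) gives $\int_{\HH_q}\int_0^TJ_\lambda\,dt\,d\lambda=O(T^2)$. By Fatou's lemma $J_\lambda$ grows exponentially only for a null set of $\lambda$. Lemma \ref{growth} gives $h=0$.

Let $\chi(M)<0$. Lemmas \ref{coding} and \ref{Fermi} and Proposition \ref{volume} give
\[
hV\le tV+\frac{\pi^2(1-\chi(M))}{t},\qquad t>0,
\]
because there are $6(1-\chi(M))$ pairs $(T,j)$. Optimizing in $t$ we get $h^2V\le4\pi^2(|\chi(M)|+1)$.

Apply this to a connected cover of $M$ of degree $d$, triangulated again with a single vertex. The entropy is unchanged, so $h^2Vd\le4\pi^2(d|\chi(M)|+1)$. Let $d\to\infty$.
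\end{proof}

Hyperbolic metrics have $h=1$ and $V=4\pi^2|\chi(M)|$, so the constant is sharp.

\begin{coro}\label{area}
If $\kappa\le0$, then
\[
\Big(\int_\HH\sqrt{-\kappa}\dL\Big)^2\le4\pi^2|\chi(M)|\,V .
\]
In particular, if $\kappa\le-1$, the Holmes-Thompson area is at most $2\pi|\chi(M)|$, and equality forces $\kappa\equiv-1$.
\end{coro}

\begin{proof}
There are no conjugate points, and the function $u^+$ in the proof of Proposition \ref{sup} is positive. Following \cite{Manning}, divide its Riccati equation by $u^+$ and integrate. This gives $\int(\varepsilon-\kappa)/u^+\dL=E_\varepsilon$. By the Cauchy-Schwarz inequality $\int\sqrt{\varepsilon-\kappa}\dL\le E_\varepsilon$. Let $\varepsilon\to0$ and apply Theorem \ref{GB}.
\end{proof}

\subsection{The case of equality}

Let $\alpha$ be an \emph{Anosov contact form} on a closed three-manifold $Y$, that is, a contact form whose Reeb flow is Anosov. Its weak stable and unstable bundles are of class $C^1$ \cite{HK}. So are the strong ones, which are their intersections with $\ker\alpha$.

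Choose $C^1$ unstable and stable fields $U,S$ with $d\alpha(U,S)=1$. They are defined up to a common sign. Using an adapted norm, we may assume that $[U,X]$ is a positive multiple of $U$. Let $\alpha,\theta^u,\theta^s$ be the coframe dual to $X,U,S$. The weak bundles are integrable and $X$ preserves $d\alpha$. Hence there is a unique continuous one-form $A$ such that
\begin{equation}\label{structure}
d\alpha=\theta^u\wedge\theta^s,\qquad d\theta^u=A\wedge\theta^u,\qquad d\theta^s=-A\wedge\theta^s ,
\end{equation}
and $A(X)>0$. When $A=\alpha$ these are the Maurer-Cartan equations of $\SL$. We call $\alpha$ \emph{standard} in that case. The Liouville form of a hyperbolic surface is standard.

Let $X_t$ be the Reeb field of $\alpha_t=(1+tf)\alpha$. In the frame $U,S$ its linearized flow has a generator whose off-diagonal entries are $O(t)$. By the cone criterion its unstable line has slope $O(t)$. Its rate of expansion is therefore
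\begin{equation}\label{rate}
\theta^u([U,X_t])+O(t^2).
\end{equation}
The conclusion of the next proposition should be compared with Foulon's entropy rigidity theorem \cite{Foulon01}.

\begin{proposition}\label{critical}
Suppose that $h^2V$ is stationary at $t=0$ for every $f$. Then there is a smooth closed form $a$ such that $\beta=h\alpha+a$ satisfies $\beta(X)>0$ and has the following property. The manifold $Y$, or its double cover orienting $U$, is $C^2$ diffeomorphic to a quotient $\Lambda\backslash\SL$, by a map taking $\beta$ to the standard form.
\end{proposition}

\begin{proof}
Put $b_t=\theta^u(X_t)$, which is $O(t)$ in the $C^1$ norm. By (\ref{structure}) the divergence of $U$ with respect to $\alpha\wedge d\alpha$ is $-A(U)$, and
\[
\theta^u([U,X_t])=A(X_t)-A(U)b_t+Ub_t=A(X_t)+\operatorname{div}(b_tU).
\]
Integrate (\ref{rate}) against $\alpha_t\wedge d\alpha_t$. The divergence contributes $O(t^2)$, so
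\[
h_tV_t=\int A\wedge d\alpha_t+O(t^2),\qquad V_t=\int\alpha_t\wedge d\alpha_t .
\]
The derivative of $h_t^2V_t$ at $0$ is thus $2h\int(A-h\alpha)\wedge d(f\alpha)$.

Consider the distribution $D=d(A-h\alpha)$. Stationarity means $D\wedge\alpha=0$. Differentiating (\ref{structure}) gives $D\wedge\theta^u=D\wedge\theta^s=0$. These products make sense because $D$ has order one and the coframe is $C^1$. Hence $D=0$, and $A=h\alpha+a+dw$ with $a$ smooth and closed and $w$ of class $C^1$. By absorbing a smooth approximation of $dw$ into $a$, we arrange that $\beta=h\alpha+a$ is positive on $X$.

The $C^1$ coframe $\beta,\ e^{-w}\theta^u,\ he^w\theta^s$ now satisfies the Maurer-Cartan equations of $\SL$. On a closed manifold such a coframe integrates to the required diffeomorphism.
\end{proof}

\begin{theorem}\label{equality}
Consider a control system without conjugate points whose flow is Anosov. Equality holds in Theorem \ref{GB} if and only if the flow is $C^1$ conjugate to that of a co-Zermelo problem on $M$ whose metric has constant negative curvature and whose drift is closed.
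\end{theorem}

\begin{proof}
Adding a closed drift changes neither $d\alpha$ nor $V$. By Abramov's formula it does not change $hV$ either. A $C^1$ conjugacy of Anosov Reeb flows preserves the contact forms. This proves sufficiency.

Suppose equality holds. Since $h>0$ we have $\chi(M)<0$. By Lemma \ref{growth} the stable and unstable lines are transverse to $\vv$, hence orientable. For small $t$ the form $\alpha_t$ comes from a control system whose stable line is still transverse to the fibers. Along each orbit its Jacobi equation then has a nowhere vanishing solution, so this system has no conjugate points. By Theorem \ref{GB}, $h_t^2V_t$ is maximal at $t=0$, and Proposition \ref{critical} applies.

The quotient of $\Lambda$ by its center is $\pi_1(M)$, and the Euler number of $\HH$ is $\pm\chi(M)$. Therefore $\Lambda\backslash\SL$ is the unit tangent bundle of a hyperbolic metric on $M$. On it, $h\alpha=\beta+\Upsilon+dw$, where $\Upsilon$ is pulled back from a closed form on $M$ and $w$ is of class $C^1$.

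The form $h\alpha$ is at least some $\delta>0$ on the geodesic field. Integrating along closed geodesics in both directions gives $|\int_\gamma\Upsilon|\le(1-\delta)\,{\rm length}(\gamma)$. By the duality between the stable norm and the comass \cite{Federer}, we may choose $\Upsilon$ in its class with $|\Upsilon|<1$. Then $(\beta+\Upsilon)/h$ is the contact form of a co-Zermelo problem of the stated kind. It differs from $\alpha$ by an exact form, so a slide along the orbits conjugates the two flows.
\end{proof}

\section{An entropy bound for Anosov Reeb flows}

Proposition \ref{volume} relies on the convex curves $\HH_q$, which a general contact manifold does not have. In this section we use instead the positivity of the time along orbits.

\subsection{Markov families}

Consider a transitive Anosov flow on a closed three-manifold. A \emph{rectangle} is a topological transversal which is the product of two intervals, with vertical arcs in weak stable leaves and horizontal arcs in weak unstable leaves. A \emph{Markov family} is a finite set of disjoint rectangles, met by every orbit within bounded time, with the following property. The rectangles are tiled by finitely many vertical strips of full height, and the return map, extended continuously to each strip, sends these onto horizontal strips of full width which again tile the rectangles.

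Markov families exist \cite{Ratner}. The associated graph has one vertex for each rectangle and one edge for each vertical strip. It is strongly connected. We put
\[
N=\#\{\text{edges}\}-\#\{\text{vertices}\}.
\]
An orbit equivalence carries a Markov family to a Markov family with the same $N$. Anosov Reeb flows preserve a volume, so they are transitive.

\subsection{The bound}

\begin{theorem}\label{Markov}
For every Anosov contact form on a closed three-manifold and every Markov family of its Reeb flow,
\[
h^2V\le2\pi^2N .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: coordinates.} Slide each rectangle along the flow until its bottom side is a strong unstable arc and its vertical arcs are strong stable arcs. It becomes a $C^1$ surface. The return time changes by a bounded coboundary and need no longer be positive, but its integral is still $V$.

On a rectangle, let $x$ be the area to the left of a vertical arc. Let $y\in[0,1]$ be the conditional measure of the part of that arc below a given point. The form $\alpha$ vanishes on the vertical arcs and on the bottom side. By Stokes' theorem $\alpha=\pm y\,dx$, and we choose the direction of $x$ so that $\alpha=y\,dx$.

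Consider a horizontal strip $j$. A point $(x,y)$ of it comes from a point $(\tau_j(x),\bar y)$ of a vertical strip. The return time $R_j$ is constant on strong stable arcs, so it is a function of $x$. The flow preserves $\alpha$, which gives
\begin{equation}\label{return}
y=R_j'(x)+\tau_j'(x)\,\bar y .
\end{equation}
Over $x$ the strip is therefore an interval $I_j(x)$ of length $p_j(x)=|\tau_j'(x)|$. The intervals belonging to one rectangle tile $[0,1]$ in a fixed order. The return map expands $x$ by the factor $1/p_j$. Summing over all strips and using Pesin's formula, we have
\begin{equation}\label{VH}
V=\sum_j\int p_jR_j\,dx,\qquad hV=-\sum_j\int p_j\log p_j\,dx .
\end{equation}

\emph{Step 2: a second slide.} We use a calibrated subaction, as in ergodic optimization \cite{Bousch}. Let $\mathcal C$ be the set of functions $u$ on the disjoint union of the $x$-intervals which are Lipschitz with $0\le u'\le1$ on each interval. Put
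\[
(Lu)(x)=\min_jw_j(x),\qquad w_j=u\circ\tau_j+R_j ,
\]
the minimum being over the horizontal strips of the rectangle containing $x$. By (\ref{return}) we have $w_j'(x)\in I_j(x)$ almost everywhere. Thus $L$ preserves $\mathcal C$.

The contraction $(1-\varepsilon)L$ has a fixed point $u_\varepsilon\in\mathcal C$, and $\varepsilon u_\varepsilon$ is uniformly bounded. Hence $u_\varepsilon\le u_\varepsilon\circ\tau_j+{\rm const}$ for all $j$. Since the graph is strongly connected, the oscillation of $u_\varepsilon$ is uniformly bounded. Subtracting constants and passing to a limit, we obtain $u\in\mathcal C$ and $c\in\R$ with $Lu=u+c$.

Following minimizing strips backwards $n$ times gives an orbit segment of duration $nc+O(1)$. Therefore $c\ge0$. Put
\[
r_j=w_j-\min_iw_i\ge0,\qquad q=u',\qquad q_j=w_j' .
\]
Then $r_j'=q_j-q$. Since $r_j$ differs from $R_j-c$ by a coboundary,
\begin{equation}\label{time}
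\sum_j\int p_jr_j\,dx\le V .
\end{equation}

\emph{Step 3: the entropy.} The function $\log|y-q(x)|$ is integrable on the rectangles, and the return map preserves area. By (\ref{return}),
\[
|\bar y-q(\tau_j(x))|=|y-q_j(x)|/p_j(x).
\]
Comparing the integrals before and after a return, and using (\ref{VH}), we find
\[
hV=\sum_j\int\!\!\int_{I_j(x)}\log\left|\frac{y-q(x)}{y-q_j(x)}\right|dy\,dx .
\]
For $s>0$, the set of real $y$ where this integrand exceeds $s$ has length $|q-q_j|/\sinh s$. This is the simplest case of a lemma of Stein and Weiss \cite{SW}. Fix $t>0$ and cut the integrand at height $tr_j$. The inner integral is at most
\[
tp_jr_j+|q-q_j|\int_{tr_j}^\infty\frac{ds}{\sinh s}
=tp_jr_j+|r_j'|\log\coth\frac{tr_j}2 .
\]
Almost everywhere on $\{r_j=0\}$ we have $q=q_j$, and the last term is to be read as zero. On any interval where $r_j$ is monotone, the integral of that term in $x$ is at most
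\[
\int_0^\infty\log\coth\frac{tr}2\,dr=\frac{\pi^2}{4t}.
\]

\emph{Step 4: monotonicity.} Number the horizontal strips of one rectangle $1,\dots,k$ from the bottom. If $i<j$, then $w_j-w_i$ is nondecreasing, because $I_i$ lies below $I_j$. Hence $r_j=\max_i(w_j-w_i)$ is the maximum of a nondecreasing function and a nonincreasing one. It is therefore monotone on each of at most two intervals. Moreover $r_1$ and $r_k$ are monotone, and $r_1=0$ if $k=1$.

The rectangle thus contributes at most $2(k-1)$ intervals of monotonicity, and there are at most $2N$ in all. Together with (\ref{time}) this gives
\[
hV\le tV+\frac{\pi^2N}{2t}.
\]
Take $t=h/2$.
\end{proof}

\begin{coro}\label{bounded}
For every closed three-manifold $Y$ there is a constant $C(Y)$ such that $h^2V\le C(Y)$ for all Anosov contact forms on $Y$. If $Y$ is not finitely covered by a circle bundle, then none of these forms attains the supremum.
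\end{coro}

\begin{proof}
By a theorem of Barthelm\'e and Mann \cite{BM}, a closed three-manifold carries only finitely many contact Anosov flows up to orbit equivalence. Apply Theorem \ref{Markov} with one Markov family for each class. The second assertion follows from Proposition \ref{critical}, since the Anosov condition is open.
\end{proof}

\subsection{Are algebraic flows always maximal?}

Let $M$ be a hyperbolic surface. Let $Y$ be a cover of degree $k$ of its unit tangent bundle in which the preimage of each fiber is connected. Such covers exist whenever $k$ divides $\chi(M)$. The lifted form $\alpha$ is standard, and $h^2V=4\pi^2k|\chi(M)|$.

For $k=1$, Theorem \ref{GB} shows that no small perturbation $(1+tf)\alpha$ increases this value. For $k\ge2$ the situation is different. We compute the second variation by representation theory, as Flaminio did for hyperbolic metrics \cite{Flaminio}.

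\begin{theorem}\label{covers}
If $k\ge2$, there is a smooth function $f$ on $Y$ such that the Anosov contact forms $\alpha_t=(1+tf)\alpha$ satisfy $h_t^2V_t>4\pi^2k|\chi(M)|$ for all small $t\ne0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the second variation.} Let $f$ be arbitrary for now. Structural stability identifies the orbits of $X_t$ with those of $X$. The time and the logarithmic expansion along orbits of $X_t$ are then the integrals, along orbits of $X$, of functions $\ell_t$ and $\Theta_t$, with $\ell_0=\Theta_0=1$. These functions depend in a $C^1$ manner on $t$ in some H\"older norm \cite{KKPW,Contreras}.

We use the standard properties of the pressure \cite{PP}. The function $-\Theta_t$ has zero pressure, and its equilibrium state $\mu_t$ corresponds to the Liouville measure of $\alpha_t$. Thus
\[
h_t=\frac{\mu_t(\Theta_t)}{\mu_t(\ell_t)},\qquad\mu_t(\dot\Theta_t)=0,\qquad
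\dot\mu_0(F)=-{\rm Cov}(\dot\Theta_0,F).
\]
Here dots denote derivatives in $t$, and Cov is the correlation function integrated over all times.

Closed orbits are critical points of the action. So the derivative of the period of a closed orbit is the integral over it of $f/(1+tf)$. Periodic measures are dense among invariant measures, and therefore
\[
\frac{\mu_t(\dot\ell_t)}{\mu_t(\ell_t)}=\frac1{V_t}\int f(1+tf)\dL=\frac{\dot V_t}{2V_t}.
\]
It follows that
\begin{equation}\label{second}
\frac12\frac d{dt}\log(h_t^2V_t)
=\dot\mu_t\Big(\frac{\Theta_t}{\mu_t(\Theta_t)}-\frac{\ell_t}{\mu_t(\ell_t)}\Big)
=t\,{\rm Cov}(\dot\Theta_0,\dot\ell_0-\dot\Theta_0)+o(t).
\end{equation}

\emph{Step 2: the variation of the expansion.} Equations (\ref{structure}) with $A=\alpha$ say that $[U,X]=U$, $[X,S]=S$ and $[S,U]=X$. They give
\[
X_t=X+t\big(-fX+(Sf)U-(Uf)S\big)+O(t^2).
\]
The rate (\ref{rate}) is then $1+t(USf-f)+O(t^2)$. The period of a closed orbit $\gamma$ has derivative $\int_\gamma f$, so its logarithmic expansion has derivative $\int_\gamma USf$.

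The Casimir operator is $C=X^2+US+SU$, and $2US=C-X^2-X$. By Liv\v sic's theorem, $\dot\ell_0$ is cohomologous to $f$ and $\dot\Theta_0$ is cohomologous to $Cf/2$.

\emph{Step 3: the choice of $f$.} The cover $Y$ determines a $k$-th root of the canonical bundle of $M$. Put $\nu=1+1/k$. The $(k+1)$-th power of this root has degree $\nu|\chi(M)|$. By the Riemann-Roch theorem it has a nonzero holomorphic section.

Viewed as a function $F$ on $Y$, this section is a lowest weight vector of weight $\nu$ for $\SL$. We recall that such a vector satisfies
\[
CF=\nu(\nu-1)F,\qquad\langle F\circ e^{sX},F\rangle=\|F\|^2\cosh(s/2)^{-2\nu},
\]
and that $\bar F$ is orthogonal to the representation generated by $F$; see \cite{Puk} for these representations.

Take $f={\rm Re}\,F$. It has mean zero and a positive correlation function, so ${\rm Cov}(f,f)>0$. Put $\rho=\nu(\nu-1)/2$. The coefficient of $t$ in (\ref{second}) is $\rho(1-\rho)\,{\rm Cov}(f,f)$. It is positive because $1<\nu<2$.
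\end{proof}

For $k=1$ the same construction gives $\nu=2$ and a vanishing second variation. These are the directions of Teichm\"uller space.

\section{Conclusion}

The Gauss-Bonnet inequality for Zermelo's problems does not depend on their Riemannian origin. It does depend on the velocity curves being simple. Indeed, the forms of Theorem \ref{covers} describe systems whose velocity curves are locally strongly convex and wind $k$ times around the origin. For them the analogue of (\ref{main}), with $k\chi(M)$ in place of $\chi(M)$, is false.

Several questions are not settled here. We have described the case of equality only for Anosov flows. On the sphere Theorem \ref{GB} holds because $\KK^*$ is infinite, so it gives no estimate of the area in terms of $\max\kappa$. Finally, the sharp constant has been obtained only for control systems. Corollary \ref{bounded} shows that the supremum of $h^2V$ over Anosov contact forms is a finite invariant of every closed three-manifold carrying such a form, and it would be interesting to compute it for a hyperbolic three-manifold.

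\begin{thebibliography}{99}\small
\bibitem{AASS} A. Abbondandolo, M. Alves, M. Sa\u glam, F. Schlenk, Entropy collapse versus entropy rigidity for Reeb and Finsler flows, arXiv:2103.01144.
\bibitem{AS} T. Aougab, J. Souto, Counting curve types, \emph{Amer. J. Math.} 140 (2018).
\bibitem{Arnold} V. I. Arnold, The asymptotic Hopf invariant and its applications, \emph{Selecta Math. Soviet.} 5 (1986).
\bibitem{BaoChern} D. Bao, S.-S. Chern, A note on the Gauss-Bonnet theorem for Finsler spaces, \emph{Ann. of Math.} 143 (1996).
\bibitem{BCS} D. Bao, S.-S. Chern, Z. Shen, \emph{An Introduction to Riemann-Finsler Geometry}, Springer, 2000.
\bibitem{BM} T. Barthelm\'e, K. Mann, Orbit equivalences of $\R$-covered Anosov flows and hyperbolic-like actions on the line (appendix with J. Bowden), \emph{Geom. Topol.} 28 (2024).
\bibitem{BW} J. Birman, R. Williams, Knotted periodic orbits in dynamical systems I, \emph{Topology} 22 (1983).
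\bibitem{Bousch} T. Bousch, Le poisson n'a pas d'ar\^etes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000).
\bibitem{Contreras} G. Contreras, Regularity of topological and metric entropy of hyperbolic flows, \emph{Math. Z.} 210 (1992).
\bibitem{EK} A. Erchenko, A. Katok, Flexibility of entropies for surfaces of negative curvature, arXiv:1710.00079.
\bibitem{Federer} H. Federer, Real flat chains, cochains and variational problems, \emph{Indiana Univ. Math. J.} 24 (1974).
\bibitem{Flaminio} L. Flaminio, Local entropy rigidity for hyperbolic manifolds, \emph{Comm. Anal. Geom.} 3 (1995).
\bibitem{Foulon92} P. Foulon, Estimation de l'entropie des syst\`emes lagrangiens sans points conjugu\'es, \emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 57 (1992).
\bibitem{Foulon01} P. Foulon, Entropy rigidity of Anosov flows in dimension three, \emph{Ergodic Theory Dynam. Systems} 21 (2001).
\bibitem{FM} A. Freire, R. Ma\~n\'e, On the entropy of the geodesic flow in manifolds without conjugate points, \emph{Invent. Math.} 69 (1982).
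\bibitem{Hozoori} S. Hozoori, Anosov contact metrics, Dirichlet optimization and entropy, arXiv:2311.15397.
\bibitem{HK} S. Hurder, A. Katok, Differentiability, rigidity and Godbillon-Vey classes for Anosov flows, \emph{Publ. Math. IH\'ES} 72 (1990).
\bibitem{Katok} A. Katok, Entropy and closed geodesics, \emph{Ergodic Theory Dynam. Systems} 2 (1982).
\bibitem{KKPW} A. Katok, G. Knieper, M. Pollicott, H. Weiss, Differentiability and analyticity of topological entropy for Anosov and geodesic flows, \emph{Invent. Math.} 98 (1989).
\bibitem{Manning} A. Manning, Curvature bounds for the entropy of the geodesic flow on a surface, \emph{J. London Math. Soc.} 24 (1981).
\bibitem{PP} W. Parry, M. Pollicott, Zeta functions and the periodic orbit structure of hyperbolic dynamics, \emph{Ast\'erisque} 187--188 (1990).
\bibitem{Pesin} Ya. Pesin, Characteristic Lyapunov exponents and smooth ergodic theory, \emph{Russian Math. Surveys} 32 (1977).
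\bibitem{Puk} L. Puk\'anszky, The Plancherel formula for the universal covering group of $SL(\R,2)$, \emph{Math. Ann.} 156 (1964).
\bibitem{Ratner} M. Ratner, Markov decomposition for an U-flow on a three-dimensional manifold, \emph{Mat. Zametki} 6 (1969).
\bibitem{SS} R. Sacker, G. Sell, Existence of dichotomies and invariant splittings for linear differential systems II, \emph{J. Differential Equations} 22 (1976).
\bibitem{Serres} U. Serres, On Zermelo'-like problems: a Gauss-Bonnet inequality and a E. Hopf theorem, arXiv preprint, June 2007.
\bibitem{SW} E. M. Stein, G. Weiss, An extension of a theorem of Marcinkiewicz and some of its applications, \emph{J. Math. Mech.} 8 (1959).
\bibitem{Torkaman} T. Torkaman, Entropy and self-intersection number of geodesic currents on compact hyperbolic surfaces, arXiv:2604.05174.
\bibitem{Vershik} A. M. Vershik, Statistical mechanics of combinatorial partitions, and their limit shapes, \emph{Funct. Anal. Appl.} 30 (1996).
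\end{thebibliography}

\end{document}
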